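# The Uncomputability of Optimal Performance in Crowdsourcing Systems with Inaccurate Reputations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who knows the reputation class of each worker, but not the worker's own error probability, would like to know how well a crowd can do under the best task allocation and the best decision rule. We prove that no algorithm answers this question. The setting has identical binary tasks, independent workers and non-adaptive allocation, in the limit of many tasks. The number of classes is part of the input. We show that: i) the optimal mutual information per task cannot be computed to a prescribed precision, even if every worker answers at most two tasks and all reputations are accurate to within any fixed tolerance; ii) when a class of hammers and spammers with large load is also allowed, neither the optimal error probability nor its logarithm can be approximated within any constant factor; iii) with such a class and limited worker supplies, the minimum cost of reaching a target error cannot be approximated within any constant factor. With exact reputations, or one task per worker, the optimal information and error are computable. The proofs rest on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

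## I. Introduction

In a crowdsourcing system, a *requester* distributes small *tasks* among unreliable *workers* and combines their *answers* through a *decision rule*. Replicating a task lowers its error probability, but answers cost money and each worker accepts only a limited load. The basic design question is what accuracy a given crowd can deliver at a given cost.

Tarable, Nordio, Leonardi and Ajmone Marsan [1], [2] posed this question for a requester who can sort workers into reputation classes. They proposed error probability and mutual information as objectives, and left the dual problem of minimum cost open. To optimize the allocation, they replaced each worker's error probability by its class average. Mutual information is then submodular, and a greedy algorithm attains at least half of its maximum. Their simulations also showed that, when workers differ within a class, joint decoding of the tasks beats the rule based on class averages. The true optimum with inaccurate reputations remained undetermined.

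Other work on the underlying Dawid–Skene model [3] approaches this optimum from several sides. For a single class, Karger, Oh and Shah [4] found the minimax cost up to a constant factor, when loads may be taken large enough. Gao, Lu and Zhou [5] found the exact error exponent when all workers see all tasks. Ok, Oh, Shin and Yi [6] proved that belief propagation is optimal on random regular allocations with enough workers per task. Schmidt and Zdeborová [7] gave the exact Bayes error in a dense limit. Each of these results either fixes the allocation or leaves a gap. One would like an exact formula for the optimum over all allocations, or at least a sequence of converse bounds that closes the gap.

This paper shows that no such formula or sequence can be evaluated by an algorithm for all crowds. For non-adaptive allocation, in the limit of many tasks and with the number of classes unrestricted, we find that:

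- the optimal mutual information is uncomputable, already with two tasks per worker and arbitrarily small errors in the reputations;
- if a hammer-spammer class of large load is allowed, the optimal error probability and the minimum cost cannot be approximated within any constant factor, however much running time is available;
- the number of tasks that must be allocated jointly to approach the optimal information has no computable bound.

Uncomputable limits are known for channels with memory [8], and have recently been reported for quantum channels [9] and Gaussian relay networks [10]. There the designer chooses a code. A requester cannot encode anything: labels are independent, workers are binary symmetric channels, and the only choice is who answers what. We know of no earlier uncomputability result for this model.

Our one deep input is the theorem on subgroup tests [11], [12] that refuted the Aldous–Lyons conjecture, building on [13]. Its consequences for local statistics of bounded-degree graphs were developed in [14]; see [15] for an earlier undecidability result on such statistics. Proposition 4.1 below belongs to that family. The main work here is to make an ordinary crowd optimize such a statistic.

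Section II describes the model, and Section III states the theorems. Section IV relates optimal allocations to graph covers. Section V gives a decision rule that turns a small difference in information into a large ratio of error probabilities. Section VI derives the theorems and their consequences, and Section VII concludes. The propositions are proved in the appendices.

## II. System Assumptions

There are $T$ tasks, with independent labels $\tau_1,\dots,\tau_T$ uniform on $\{\pm1\}$, and $K$ classes of workers. Class $k$ has four parameters:

- an average error probability $\pi_k\in(0,1/2)$, its *reputation*;
- a *spread* $x_k\in[0,1]$;
- an integer *load* $r_k\ge1$;
- a *supply* $\nu_k>0$, meaning that the class contains $\lfloor\nu_kT\rfloor$ workers.

Each worker $w$ of class $k$ independently draws a hidden error probability from the bimodal law used in the experiments of [1]:

$$
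p_w=\begin{cases}(1-x_k)\pi_k&\text{with probability }1-2\pi_k,\\ (1-x_k)\pi_k+x_k/2&\text{with probability }2\pi_k.\end{cases}\tag{1}
$$

Thus $\mathbb E p_w=\pi_k$ and $|p_w-\pi_k|\le x_k/2$. For $x_k=0$ the reputation is exact. For $x_k=1$ each worker is a *hammer* ($p_w=0$) or a *spammer* ($p_w=1/2$).

An *allocation* $\mathcal G$ is a set of task-worker pairs, chosen before any answer is seen. It gives at most $r_k$ tasks to each worker of class $k$, and has at most $\beta T$ pairs, where $\beta>0$ is the *budget*. We call the budget *slack* if $\beta\ge\sum_k\nu_kr_k$.

Given the labels and the $p_w$, the answers $a_{tw}$, $(t,w)\in\mathcal G$, are independent, and $a_{tw}\ne\tau_t$ with probability $p_w$. We write $\mathbf A$ for all answers and $\mathbf a_t$ for those on task $t$. The *degree vector* $\mathbf d_t\in\mathbb N^K$ counts the workers of each class assigned to task $t$, and $|\mathbf d_t|$ is its sum.

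A *crowd* is a finite list of rational parameters $(\pi_k,x_k,r_k,\nu_k)_{k\le K}$ and $\beta$. The requester knows these parameters, but not the $p_w$. Information is measured in nats unless bits are specified.

## III. Problem Formulation

### A. Optimal allocation

Let $I_T$ be the maximum of $I(\boldsymbol\tau;\mathbf A)$ over allocations. Let $E_T$ be the minimum expected number of wrong labels, over allocations and decision rules. Two allocations can be placed side by side, so $I_T$ is superadditive and $E_T$ is subadditive. By Fekete's lemma the following limits exist:

$$
I^*=\lim_T\frac{I_T}{T}=\sup_T\frac{I_T}{T},\qquad P^*=\lim_T\frac{E_T}{T}=\inf_T\frac{E_T}{T}.\tag{2}
$$

For each fixed $T$, both $I_T$ and $E_T$ can be computed by exhaustive search.

We always have $P^*>0$. Indeed, half of the tasks have at most $2\beta$ workers. With probability bounded below, all workers of such a task have $p_w\ge\min_k\pi_k$, and then even a requester who is told every $p_w$ errs with probability bounded below.

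The case optimized in [1] presents no obstacle.

**Proposition 3.1.** *For crowds in which every class has $x_k=0$ or $r_k=1$, an algorithm computes $I^*$ and $P^*$ to any prescribed precision.*

The proof is in Appendix A.

### B. Overall mutual information

Computability is lost as soon as both conditions are relaxed.

**Theorem 3.2.** *Fix a rational $x_0>0$. No algorithm, given a crowd and a rational $\eta>0$, returns $I^*$ to within $\eta$. This holds even for crowds with all loads at most two, a common spread $x\le x_0$, and a slack budget.*

### C. Average task error probability

**Theorem 3.3.** *Let $\varphi$ be any computable function from $\mathbb Q\cap(0,1/2)$ to itself with $\varphi(\delta)<\delta$. No algorithm, given a crowd and $\delta$, always halts, answers "low" whenever $P^*\le\varphi(\delta)$, and answers "high" whenever $P^*\ge\delta$.*

*In particular, neither $P^*$ nor $\log(1/P^*)$ can be approximated within any constant factor. This holds even for crowds obtained from those of Theorem 3.2 by adding one hammer-spammer class of unrestricted load.*

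### D. Minimum cost

For the dual problem of [1], keep the classes fixed and let $\beta^*(\delta)$ be the infimum of the budgets for which $P^*\le\delta$.

**Theorem 3.4.** *Fix $\kappa\ge1$. No algorithm, given classes of unrestricted load and a rational $\delta\in(0,1/2)$ for which $\beta^*(\delta)$ is finite, returns $\beta^*(\delta)$ to within a factor $\kappa$.*

## IV. Allocation Strategies

### A. Graph covers

Let $\mathcal H=(V,E)$ be a finite simple graph. An *$n$-cover* of $\mathcal H$ has $n$ copies of each vertex and, for each edge $jj'\in E$, a perfect matching between the copies of $j$ and those of $j'$. Write $N_4$ and $N_5$ for the numbers of 4-cycles and 5-cycles of a cover, and set

$$
\Pi(\mathcal H)=\sup_{n\ge1}\ \max_{n\text{-covers}}\ \frac{N_5-N_4}{n}.\tag{3}
$$

Call $\mathcal H$ *admissible* if it has no triangle and the supremum is unchanged when restricted to covers with $N_4=0$.

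**Proposition 4.1.** *No algorithm, given an admissible graph $\mathcal H$ and a rational $\eta>0$, returns $\Pi(\mathcal H)$ to within $\eta$.*

The proof is in Appendix B.

### B. Crowds that reward covers

Given $\mathcal H$, we form a crowd with one class of load one for each vertex, and one class of load two for each edge. Every supply is $1/|V|$, so that for $T=n|V|$ each class has $n$ workers. The budget is slack, and all classes have the same small spread $x$. Put $u=x^2$.

An allocation can be drawn as a multigraph on the tasks, in which each worker with two tasks is an edge. For $j\in V$, let $\mathbf d^j$ be the degree vector with one worker of class $j$ and one of each edge class $e\ni j$. A task with this degree vector has *type* $j$. Every $n$-cover of $\mathcal H$ is then an allocation with $n$ tasks of each type.

The tasks are identical, and the requester is free to ignore this structure. However, the reputations can be chosen so that successive terms in the expansion of $I(\boldsymbol\tau;\mathbf A)$ impose it.

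| Order | Effect on the allocation |
|---|---|
| $u^0$ | every task should have a type |
| $u^2$ | every edge worker should join two different types, which gives a cover |
| $u^4$ | each 4-cycle of the cover loses information |
| $u^5$ | each 5-cycle of the cover gains information |

**Proposition 4.2.** *An algorithm, given an admissible graph $\mathcal H$ and rationals $\eta,x_0>0$, produces a crowd of the above form with $x\le x_0$, and rationals $a$ and $\lambda>0$, such that*

$$
\left|\frac{I^*-a}{\lambda}-\Pi(\mathcal H)\right|\le\eta .
$$

The proof is in Appendix C.

## V. Decision Rules

The scale $\lambda$ in Proposition 4.2 is tiny. To make it matter for the error probability, we add a class in which hammers are rare and loads are large.

The decision rule has two stages. It first lists the label vectors that are plausible given the answers of the original crowd. It then selects one with which sufficiently many of the new workers agree on all their tasks. The hammers act as a random hash of the labels, as in the binning proof of the Slepian–Wolf theorem [16]. The rule succeeds when they supply more bits than the original crowd leaves undetermined.

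Let $H^*=1-I^*/\ln2$ be the number of bits per task that the original crowd leaves undetermined.

**Proposition 5.1.** *Consider a crowd with a slack budget, and rationals $h\in(0,1]$, $\eta\in(0,1)$ and $\delta\in(0,1/2)$. One can compute a hammer-spammer class such that the enlarged crowd, again with a slack budget, satisfies the following.*

*(a) If $H^*<h-\eta$, then $P^*\le\delta$.*

*(b) If $H^*>h+\eta$, then every allocation has $H(\boldsymbol\tau\mid\mathbf A)\ge\eta T/2$ bits, and $P^*\ge\eta^2/16$.*

The proof is in Appendix D. The bound in (b) does not depend on $\delta$.

## VI. Results

### A. Proofs of the theorems

*Proof of Theorem 3.2.* By Proposition 4.2, an algorithm for $I^*$ would approximate $\Pi(\mathcal H)$ for every admissible graph. This contradicts Proposition 4.1. ∎

*Proof of Theorem 3.3.* Suppose such an algorithm exists. Take a crowd as in Theorem 3.2, and $\eta=1/N$ with $N\ge2$. For each $h\in\{\eta,2\eta,\dots,1\}$, apply Proposition 5.1 with target error $\varphi(\eta^2/16)$, and run the algorithm with threshold $\eta^2/16$.

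The answer "low" implies $H^*\le h+\eta$, and the answer "high" implies $H^*\ge h-\eta$. The first $h$ answered "low", or $h=1$ if there is none, is therefore within $2\eta$ of $H^*$. This contradicts Theorem 3.2.

For approximation within an integer factor $\kappa$, take $\varphi(\delta)=\delta/(2\kappa^2)$ in the case of $P^*$, and $\varphi(\delta)=\delta^{2\kappa^2}$ in the case of its logarithm. ∎

*Proof of Theorem 3.4.* We may assume that $\kappa$ is an integer. With $h$ and $\eta$ as above, apply Proposition 5.1 with $\delta=\eta^2/64$. Let $\beta_0=\sum_k\nu_kr_k$ for the enlarged crowd.

Add one further class, of load one and reputation $(1-\mu)/2$, where $\mu\in(0,1)$ is rational and $\mu^2\le\eta/(8\kappa^2\beta_0)$. Give it an integer supply $\nu$ with $e^{-\nu\mu^2/2}\le\delta$. By Hoeffding's inequality, majority voting in this class alone reaches error $\delta$, so $\beta^*(\delta)$ is finite.

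If $H^*<h-\eta$, then $\beta^*(\delta)\le\beta_0$. Suppose instead that $H^*>h+\eta$. Each answer of the last class carries at most $\mu^2$ bits. With budget $\beta$, Proposition 5.1(b) and inequality (13) of Appendix D therefore give $2\sqrt{P^*}\ge\eta/2-\beta\mu^2$. Hence

$$
\beta^*(\delta)\ge\frac{\eta}{4\mu^2}\ge2\kappa^2\beta_0 .
$$

An estimate within a factor $\kappa$ separates the two cases, and we can approximate $H^*$ as before. ∎

### B. Converse bounds and the number of tasks

**Corollary 6.1.** *(a) Suppose an algorithm lists, for each crowd, a sequence of rational upper bounds on $I^*$. Then for some crowd their infimum exceeds $I^*$. The analogous statement holds for lower bounds on $P^*$.*

*(b) No computable function $T_0$ of a crowd and of $\eta$ guarantees $\max_{T\le T_0}I_T/T\ge I^*-\eta$.*

*Proof.* If the bounds in (a) were always tight, we could compute them alongside the values in (2) until the two sides were close. This would approximate $I^*$ to any precision, or $P^*>0$ within a factor two. A function as in (b) would give $I^*$ by exhaustive search. ∎

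### C. Class-dependent wages

The limits on supply are not the cause of Theorem 3.2.

**Corollary 6.2.** *Let the supplies be unlimited, let each hired worker of class $k$ cost a rational wage $c_k>0$, and bound the total wage per task by a given rational. The optimal mutual information per task is still uncomputable for loads at most two and a common spread at most $x_0$.*

*Proof.* Regard $I^*$, with a slack budget, as a function of the supply vector. It is nondecreasing, takes values in $[0,1]$, and is concave because the tasks can be split into groups. At a positive vector $\boldsymbol\nu$ it therefore has a supergradient $\mathbf c^0$ with $0\le c^0_k\le1/\nu_k$.

With wages $\mathbf c$ and total wage $\mathbf c\cdot\boldsymbol\nu$ per task, the optimum is

$$
\Phi(\mathbf c)=\sup\{I^*(\boldsymbol\nu'):\mathbf c\cdot\boldsymbol\nu'\le\mathbf c\cdot\boldsymbol\nu\}\ \ge\ I^*(\boldsymbol\nu).
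$$

If $c_k^0\le c_k\le c^0_k+\eta$ for all $k$, the supergradient inequality gives $\Phi(\mathbf c)\le I^*(\boldsymbol\nu)+\eta\sum_k\nu_k$. Minimizing $\Phi$ over a finite grid of wages would thus approximate $I^*(\boldsymbol\nu)$. ∎

## VII. Concluding Remarks

We have studied the best performance of non-adaptive crowdsourcing with reputation classes, in the limit of many tasks. In summary:

- with exact reputations, or one task per worker, the optimal information and error can be computed by linear programming;
- with slightly inaccurate reputations and two tasks per worker, the optimal information is uncomputable;
- with hammers and spammers of large load, the optimal error and cost cannot be approximated within any constant factor.

These are statements about algorithms that must handle every crowd. Our crowds have many classes, and the additive gaps shrink as the instance grows. The results are therefore compatible with the good simulated performance of greedy allocation in [1], and with exact formulas in special regimes.

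We have not settled whether uncomputability persists for a small fixed number of classes, for a fixed additive precision, for the error probability with load two, or for adaptive allocation.

## Appendix A: Proof of Proposition 3.1

Under the hypothesis, the pairs $(\tau_t,\mathbf a_t)$ are independent. The mutual information, and the expected number of correct maximum a-posteriori decisions, each have the form $\sum_tg(\mathbf d_t)$ for a computable function $g$ with values in $[0,1]$.

The empirical law of the degree vectors satisfies $\mathbb Ed_k\le\nu_kr_k$ for all $k$, and $\mathbb E|\mathbf d|\le\beta$. Conversely, any finitely supported law with these properties can be realized on all but $O(1)$ tasks, by using the workers of each class in cyclic order.

Replacing all vectors with $|\mathbf d|>M$ by zero lowers $\mathbb Eg$ by at most $\beta/M$. A finite linear program therefore gives the limit to within $\beta/M$. ∎

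## Appendix B: Subgroup Tests and Proof of Proposition 4.1

### A. The undecidable problem

An *action* of a finite set of generators assigns to each generator a permutation of a common finite nonempty set $X$. Every word $g$ in the generators and their inverses then permutes $X$. Let $\operatorname{fix}(g)$ be the fraction of points that it fixes, and $\operatorname{mv}(g)=1-\operatorname{fix}(g)$. The function $\operatorname{mv}$ is subadditive, and is invariant under inversion and conjugation.

Let $U$ be a finite set of words, and let $D$ map the subsets of $U$ to $\mathbb Q\cap[0,1]$. For $\xi\in X$, let $U_\xi$ be the set of words of $U$ that fix $\xi$. Define

$$
\operatorname{val}(U,D)=\sup_{\text{actions}}\ \frac1{|X|}\sum_{\xi\in X}D(U_\xi).
$$

The sofic value of a subgroup test with a rational challenge distribution [11, Def. 1.4] has this form: let $U$ contain the words of all challenges, and let $D$ be the probability of acceptance. We use the following result.

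**Theorem (Bowen, Chapman, Lubotzky and Vidick [11], together with [12]).** *No algorithm, given the generators, $U$, $D$ and a rational $\eta>0$, returns $\operatorname{val}(U,D)$ to within $\eta$.*

### B. Reduction to counts of fixed points

Add a generator $y_\alpha$ for each $\alpha\subseteq U$. Call the following pairs *conflicting*: $(y_\alpha,y_{\alpha'})$ for $\alpha\ne\alpha'$, and $(y_\alpha,g)$ for $g\in\alpha$. With $\Lambda=2^{|U|}(|U|+2)$, define

$$
\begin{aligned}
\Psi={}&\sum_\alpha\big(D(\alpha)+1+|\alpha|\big)\operatorname{mv}(y_\alpha)-1-\sum_{g\in U}\operatorname{fix}(g)\\
&-\Lambda\sum_{(g,g')\text{ conflicting}}\big[\operatorname{mv}(g)+\operatorname{mv}(g')-\operatorname{mv}(gg')\big].
\end{aligned}
$$

We claim that $\sup\Psi=\operatorname{val}(U,D)$.

A point moved by $gg'$ is moved by $g$ or by $g'$. Each bracket is therefore at least the fraction of points moved by both words. Replace it by that fraction. The resulting upper bound on $\Psi$ is an average over $\xi\in X$, and there are three cases.

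- Both words of some conflicting pair move $\xi$. Its contribution is negative, by the choice of $\Lambda$.
- No $y_\alpha$ moves $\xi$. Its contribution is again negative.
- Otherwise exactly one $y_\alpha$ moves $\xi$, and $\alpha\subseteq U_\xi$. Its contribution is $D(\alpha)-|U_\xi\setminus\alpha|$.

In each case the contribution is at most $D(U_\xi)$, so $\Psi\le\operatorname{val}(U,D)$.

Conversely, take two copies of any action of the original generators. Let $y_\alpha$ exchange the two copies of each $\xi$ with $U_\xi=\alpha$, and fix all other points. Conflicting words now move disjoint sets, so all brackets vanish and $\Psi$ equals the average of $D(U_\xi)$. This proves the claim.

Clear denominators, drop constants, and repeat words according to their coefficients. It follows that no algorithm approximates

$$
\Theta=\sup_{\text{actions}}\Big[\sum_{i\in\mathcal P}\operatorname{fix}(g_i)-\sum_{i\in\mathcal N}\operatorname{fix}(g_i)\Big]\tag{4}
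$$

to a prescribed precision, given nonempty words $g_i$ indexed by disjoint finite sets $\mathcal P$ and $\mathcal N$.

### C. The graph

For each $i\in\mathcal N$, add a new generator $z_i$ and put $g_i'=g_iz_i^{-1}$. For $i\in\mathcal P$, put $g'_i=g_i$.

Start with oriented cycles that share one vertex $o$ and are otherwise disjoint: a 6-cycle for each old generator, and a 4-cycle for each $z_i$. Call this graph the *base*. The word $g'_i$, read in the order in which its letters act, traces a closed walk $o=o_0,o_1,\dots,o_m=o$ in the base, with $m\ge4$. For each $i$, attach:

1. a *ring*, which is a cycle on new vertices $\rho_0,\dots,\rho_{2m-1}$;
2. a *leg*, which is an edge from $o_l$ to $\rho_{2l}$, for each $0\le l<m$;
3. a new *hub*, joined to every ring vertex by its own path of length two.

Call the resulting simple graph $\mathcal H$. The attachment creates $m$ pentagons $o_l\,o_{l+1}\,\rho_{2l+2}\,\rho_{2l+1}\,\rho_{2l}$, with indices taken cyclically, and $2m$ pentagons through the hub. We call these the *faces*. They form a disk whose boundary is the walk of $g_i'$. Let $F$ be the total number of faces over all $i$.

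We now list the cycles of length at most five.

- A cycle through a hub uses two of its paths and a path between two distinct ring vertices. It has length at least five, with equality only for a face.
- A ring has length at least eight.
- Any other cycle that leaves the base contains two legs and a ring arc of positive even length between them. If the arc has length at least four, the cycle has length at least six. If the arc has length two, the legs end at distinct vertices $o_l,o_{l+1}$. The cycle then has length at least five, with equality only for a face.

Thus $\mathcal H$ has no triangle, its 4-cycles are those of the $z_i$, and its 5-cycles are the faces.

### D. Its value

In an $n$-cover, following a closed walk of $\mathcal H$ permutes the copies of its starting vertex. In particular, the cover defines an action of all generators on the copies of $o$.

A cycle of length at most five in the cover projects to a cycle of the same length in $\mathcal H$, since a repeated vertex would force a loop or an immediate reversal. Therefore

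$$
\frac{N_4}{n}=\sum_{i\in\mathcal N}\operatorname{fix}(z_i),\qquad \frac{N_5}{n}=F-\sum_{\text{faces }C}\operatorname{mv}(C).
$$

The boundary of a disk is a product of conjugates of its faces, each used once [17, Ch. V]. Hence $\operatorname{mv}(g'_i)$ is at most the sum of $\operatorname{mv}(C)$ over the faces of disk $i$. For $i\in\mathcal N$, subadditivity also gives $\operatorname{mv}(g_i')\ge\operatorname{fix}(g_i)-\operatorname{fix}(z_i)$. Together,

$$
\frac{N_5-N_4}{n}\le F-|\mathcal P|+\sum_{i\in\mathcal P}\operatorname{fix}(g_i)-\sum_{i\in\mathcal N}\operatorname{fix}(g_i).\tag{5}
$$

Conversely, take two copies of any action in (4). Let $z_i$ agree with $g_i$ on the points that $g_i$ moves, and exchange the two copies of every other point. Then $\operatorname{fix}(z_i)=0$ and $\operatorname{mv}(g'_i)=\operatorname{fix}(g_i)$ for $i\in\mathcal N$. Realize this action by a cover of the base.

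For each $i$ and each copy of $o$, lift the walk $o_0,\dots,o_{m-1}$ from that copy. Attach to the lifted walk one complete copy of the ring, legs and hub. The result is a cover of $\mathcal H$ with $N_4=0$. In each attached copy, every face closes except possibly the one containing the last step $o_{m-1}o_m$. That face closes exactly when $g'_i$ fixes the starting point. Equality therefore holds in (5).

So $\mathcal H$ is admissible and $\Pi(\mathcal H)=F-|\mathcal P|+\Theta$. ∎

## Appendix C: Proof of Proposition 4.2

Let $\Delta\ge1$ bound the degrees of $\mathcal H$, let $F$ be its number of 5-cycles, and put $\eta'=\eta/(2F+2)$. We take

$$
\mu_k:=1-2\pi_k=\varepsilon b_k\qquad(k\in V\cup E).
$$

The rational parameters are chosen in the order $(b_k)$, $\varepsilon$, $x$.

Constants, including those in $O(\cdot)$, may depend on $\mathcal H$ and on parameters already chosen. They never depend on $n$ or on the allocation. All of them are computable: they come from Taylor bounds for finitely many explicit elementary functions, and from minima of finitely many positive computable numbers. Each requirement that a parameter be small enough can therefore be met by an algorithm.

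### A. Choice of the reputations

**Lemma C.1.** *One can compute positive rationals $b_k$ and $S$ such that:*

*(i) $|b_e^{15}-1|\le\eta'$ for every edge $e$;*

*(ii) the numbers $S_j=\sum_kb_k^2d^j_k$, $j\in V$, are distinct;*

*(iii) the function*

$$
Q(\mathbf d)=\Big(\sum_kb_k^2d_k-S\Big)^2-\sum_{j\in V}(S_j-S)^2d_j
$$

*vanishes at each $\mathbf d^j$ and is positive at every other point of $\mathbb N^K$.*

*Proof.* Put $S=4\Delta+1/2$ and number the edges $1,\dots,|E|$. For a small rational $\zeta\in(0,1/(4S))$, set

$$
y_e=1+\zeta(\Delta+1)^{-e},\qquad y_j=S-\sum_{e\ni j}y_e>S/2 .
$$

Suppose that $\mathbf y\cdot\mathbf d=S$. Then $\mathbf d$ contains at most one vertex worker. It contains at most $S$ edge workers, whose total weight is within $1/4$ of their number. Since $S$ is a half-integer, there is exactly one vertex worker, say of class $j$.

It follows that $\sum_ed_ey_e=\sum_{e\ni j}y_e$. The two sides have the same number of terms, which is at most $\Delta$. Uniqueness of expansions in base $\Delta+1$ gives $\mathbf d=\mathbf d^j$.

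Only finitely many vectors have $\mathbf y\cdot\mathbf d\le S+1$. Hence $(\mathbf y\cdot\mathbf d-S)^2\ge c(1+|\mathbf d|^2)$ away from the $\mathbf d^j$, with $c>0$ computable.

Now choose rational $b_k$ with $b_k^2$ close to $y_k$. Property (ii) can be arranged because $b_j$ occurs only in $S_j$. The difference between $Q(\mathbf d)$ and $(\mathbf y\cdot\mathbf d-S)^2$ is $O\big(\max_k|b_k^2-y_k|\,(1+|\mathbf d|^2)\big)$, which gives (iii). Property (i) holds when $\zeta$ and the perturbation are small. ∎

Let $f(\mathbf d)=I(\tau_t;\mathbf a_t)$ for a task with degree vector $\mathbf d$. This quantity does not depend on $x$.

**Lemma C.2.** *For every small enough $\varepsilon$, there are an affine function $\ell$ and a constant $c>0$ such that $f(\mathbf d^j)=\ell(\mathbf d^j)$ for all $j$, and $f(\mathbf d)\le\ell(\mathbf d)-c(1+|\mathbf d|)$ for all other $\mathbf d$.*

*Proof.* Write $\mathbf e_k$ for the unit vectors. Choose $M>\Delta+1$ so that $Q(\mathbf d+\mathbf e_k)-Q(\mathbf d)\ge1$ for all $k$ whenever $|\mathbf d|=M$.

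We have $f(\mathbf d)=\sum_kd_kf(\mathbf e_k)-R(\mathbf d)$, where $R(\mathbf d)$ is the divergence of the law of $\mathbf a_t$ from the uniform law. For $|\mathbf d|\le M+1$, the density of $\mathbf a_t$ with respect to the uniform law is

$$
1+\sum_{w<w'}\mu_w\mu_{w'}a_{tw}a_{tw'}+O(\varepsilon^4),
$$

where $\mu_w$ denotes $\mu_k$ for the class of $w$. Thus

$$
R(\mathbf d)=\frac12\sum_{w<w'}\mu_w^2\mu_{w'}^2+O(\varepsilon^6)=\frac{\varepsilon^4}4\Big[\Big(\sum_kb_k^2d_k\Big)^2-\sum_kb_k^4d_k\Big]+O(\varepsilon^6).
$$

The bracket differs from $Q$ by an affine function. So for some affine $\ell$,

$$
\ell(\mathbf d)-f(\mathbf d)=\tfrac14\varepsilon^4Q(\mathbf d)+O(\varepsilon^6)\qquad(|\mathbf d|\le M+1).
$$

Changing the coefficient of each vertex class in $\ell$ by $O(\varepsilon^6)$ makes the left side exactly zero at every $\mathbf d^j$. For small $\varepsilon$, it is positive at all other vectors with $|\mathbf d|\le M$, and its increments at $|\mathbf d|=M$ are at least $\varepsilon^4/8$.

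The increments of $f$ decrease as $\mathbf d$ grows, by the submodularity proved in [1]. Hence the increments of $\ell-f$ are at least $\varepsilon^4/8$ whenever $|\mathbf d|\ge M$. This gives the linear bound. ∎

### B. The joint law of the answers

Let $\mathbb P_0$ be the law of $(\boldsymbol\tau,\mathbf A)$ when $x=0$, and set

$$
\chi_{tw}=\frac{a_{tw}\tau_t-\mu_w}{\sqrt{1-\mu_w^2}}.
$$

Under $\mathbb P_0$, the tasks are independent, and the $\chi_{tw}$ are independent with mean zero and variance one.

By (1), the variance of $1-2p_w$ is $u\mu_w(1-\mu_w)$. If $w$ answers tasks $t$ and $t'$, the correlation of $\chi_{tw}$ and $\chi_{t'w}$ is therefore

$$
v_w=u\,\frac{\mu_w}{1+\mu_w}.
$$

The law of two binary variables is determined by their means and correlation, so

$$
\frac{d\mathbb P}{d\mathbb P_0}=\prod_{w=tt'}(1+v_w\chi_{tw}\chi_{t'w}).\tag{6}
$$

The product runs over workers with two tasks. The marginal law on any set of tasks has the same form, with the product restricted to workers having both tasks in that set.

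Put $\bar\chi_{tw}=\mathbb E_0[\chi_{tw}\mid\mathbf a_t]$. For a task of type $j$ and its workers $w,w'$ of edge classes $e,e'$, define

$$
\Gamma_j(e,e')=\mathbb E_0[\bar\chi_{tw}\bar\chi_{tw'}].
$$

Since $\mathbb E_0[\tau_t\mid\mathbf a_t]=\tanh\big(\sum_ia_{ti}\operatorname{artanh}\mu_i\big)$, we have

$$
\bar\chi_{tw}=a_{tw}\sum_{i\ne w}\mu_ia_{ti}+O(\varepsilon^3).
$$

The law of $\mathbf a_t$ is uniform up to $O(\varepsilon^2)$. Hence

$$
\begin{aligned}
\Gamma_j(e,e)&=\varepsilon^2(S_j-b_e^2)+O(\varepsilon^4),\\
\Gamma_j(e,e')&=\varepsilon^2b_eb_{e'}+O(\varepsilon^4)\qquad(e\ne e').
\end{aligned}\tag{7}
$$

For a cycle $C$ of $\mathcal H$, whose two edges at vertex $j$ are $e_j$ and $e_j'$, let

$$
c_C=\prod_{e\in C}\frac{\mu_e}{1+\mu_e}\ \prod_{j\in C}\Gamma_j(e_j,e'_j).
$$

For a 5-cycle, (7) gives $c_C=\varepsilon^{15}(1+O(\varepsilon))\prod_{e\in C}b_e^3$.

By Lemma C.1, we can now fix $\varepsilon$ so that all $\mu_k\le1/2$, Lemma C.2 holds, and:

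- $\Gamma_j(e,e')>0$ for all $j$ and all $e,e'\ni j$;
- $\Gamma_j(e,e)\ne\Gamma_{j'}(e,e)$ for every edge $e=jj'$;
- $|\varepsilon^{-15}c_C-1|\le2\eta'$ for every 5-cycle $C$.

From here on only $u$ varies.

### C. Taylor coefficients

Write $I(\mathcal G)=I(\boldsymbol\tau;\mathbf A)$. Call an allocation *regular* if all workers are fully loaded and every task has a type.

In a regular allocation, regard the $v_w$ in (6) as separate variables near zero. Then $I(\mathcal G)$ is analytic in them. The *support* of a monomial in the $v_w$ is the subgraph formed by its workers, marked with classes and types. The following expansion is in the spirit of loop series [18].

**Lemma C.3.** *The nonconstant Taylor coefficients of $I(\mathcal G)$ have these properties.*

*(i) A coefficient depends only on the support and the exponents. It is zero if the support is disconnected.*

*(ii) It is zero if some task meets exactly one worker of the support, and that worker has exponent one.*

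*(iii) If $w$ has class $e$ and joins tasks of types $j$ and $j'$, possibly equal, the coefficient of $v_w^2$ is $\frac12\big(1-\Gamma_j(e,e)\Gamma_{j'}(e,e)\big)$.*

*(iv) If the support is a cycle of length $m\ge2$ and all exponents are one, the coefficient is $(-1)^{m+1}\prod\Gamma$. The product has one factor $\Gamma_j(e,e')$ for each task on the cycle.*

*Proof.* To read a coefficient, set all variables outside its support to zero. The components of the support are then independent systems, and mutual information adds over them. This proves (i).

Let $L=\mathbb E_0[d\mathbb P/d\mathbb P_0\mid\mathbf A]$. Each $\mathbf a_t$ has the same law under $\mathbb P$ and $\mathbb P_0$, so $H(\mathbf A)=\sum_tH(\mathbf a_t)-\mathbb E_0[L\ln L]$. Computing $H(\mathbf A\mid\boldsymbol\tau)$ worker by worker gives

$$
I(\mathcal G)=\sum_tf(\mathbf d_t)+\sum_wR_w(v_w)-\mathbb E_0[L\ln L].\tag{8}
$$

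Here $R_w(v)=\mathbb E_0[(1+v\chi_{tw}\chi_{t'w})\ln(1+v\chi_{tw}\chi_{t'w})]=v^2/2+O(v^3)$.

In case (ii), with task $t$ and worker $w$, we have $L=L'+v_w\bar\chi_{tw}L''$, where $L'$ and $L''$ depend on neither $v_w$ nor $\mathbf a_t$. The term of $\mathbb E_0[L\ln L]$ linear in $v_w$ has the factor $\mathbb E_0\bar\chi_{tw}=0$.

In case (iii), $L=1+v_w\bar\chi_{tw}\bar\chi_{t'w}$, and the claim follows from (8).

For (iv), first expand $\mathbb E_0L^s$ for a positive integer $s$. A term containing each variable once assigns each worker of the cycle to one of the $s$ factors. Its expectation is a product over tasks. A task whose two workers lie in the same factor contributes $\mathbb E_0[\chi_{tw}\chi_{tw'}]=0$. Otherwise it contributes its factor $\Gamma$. Counting proper colorings of the cycle, the coefficient is

$$
\big[(s-1)^m+(-1)^m(s-1)\big]\prod\Gamma .
$$

By the binomial series in $L-1$, this coefficient is a polynomial in the real variable $s$, so the formula holds for all real $s$. Its derivative at $s=1$ is $(-1)^m\prod\Gamma$. This is the coefficient in $\mathbb E_0[L\ln L]$, and (8) gives (iv). ∎

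### D. A remainder bound uniform in the allocation

Order the tasks, and put

$$
\gamma_t(\mathcal G)=H(\tau_t\mid\mathbf a_t)-H(\tau_t\mid\mathbf A,\tau_1,\dots,\tau_{t-1}).
$$

The chain rule gives

$$
I(\mathcal G)=\sum_tf(\mathbf d_t)+\sum_t\gamma_t(\mathcal G).\tag{9}
$$

Let $\gamma_t^{\rm loc}$ be the same quantity when only the tasks within distance six of $t$ are kept, with all their answers and with the labels of those that precede $t$.

**Lemma C.4.** *For small enough $u$:*

*(i) $|\gamma_t|=O(u|\mathbf d_t|)$ in every allocation;*

*(ii) if all tasks within distance six of $t$ have a type, then $\gamma_t=\gamma_t^{\rm loc}+O(u^6)$;*

*(iii) for regular $\mathcal G$, we have $I(\mathcal G)=J(\mathcal G)+O(nu^6)$, where $J(\mathcal G)$ is the Taylor polynomial of degree five in $u$.*

*Proof.* Each factor in (6) is $e^{O(u)}$. Given $\mathbf A$ and all other labels, the log-odds of $\tau_t$ thus differ by $O(u|\mathbf d_t|)$ from its log-odds given $\mathbf a_t$. The same holds given fewer labels, by averaging the conditional probabilities. Binary entropy is a Lipschitz function of the log-odds, which proves (i).

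For (ii), fix $\mathbf A$ and the labels preceding $t$. By (6), the other labels form a Markov field on the allocation graph. Inside the ball, flipping one neighbor changes the conditional law of a label by at most $c_1u$ in total variation, for a constant $c_1$.

Fix two configurations of the remaining labels at distance exactly six. We compare the two conditional laws inside by Dobrushin's argument [19]. Run their Gibbs samplers with optimally coupled updates, and take a stationary law of the coupled chain. The probability $q_i$ of disagreement at a free task $i$ satisfies

$$
q_i\le c_1u\sum_{i'\sim i}q_{i'}.
$$

Iterating six times gives $q_t\le(c_1\Delta u)^6$.

The full posterior and the local posterior of $\tau_t$ are both averages of the same conditional probabilities over configurations at distance six. They therefore differ by $O(u^6)$. By the log-odds bound in (i), both stay away from zero and one, so their entropies also differ by $O(u^6)$.

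For (iii), there are only finitely many balls, counting types, classes and the set of preceding tasks. Each gives an explicit function $\gamma_t^{\rm loc}$ that is analytic at $u=0$. By (9) and (ii), $I(\mathcal G)$ is within $O(nu^6)$ of a polynomial of degree five, which must be its Taylor polynomial. ∎

### E. Optimization over all allocations

Take $T=n|V|$. Additional answers never reduce information, so we may assume that every worker is fully loaded.

*Step 1: from any allocation to a regular one.* Call a task *bad* if it has no type, and let

$$
N_0=\sum_{t\text{ bad}}(1+|\mathbf d_t|).
$$

Since $\sum_t\mathbf d_t=n\sum_j\mathbf d^j$ and $\ell$ is affine, Lemma C.2 gives

$$
\sum_tf(\mathbf d_t)\le n\sum_jf(\mathbf d^j)-cN_0 .
$$

At most $n$ tasks have type $j$, because class $j$ has $n$ workers. Assign types to the bad tasks so that each type occurs exactly $n$ times.

Keep every worker who has no bad task. For an edge $e=jj'$, the kept workers of class $e$ form a partial matching of the $2n$ tasks of types $j$ and $j'$. Complete it to a perfect matching with the other workers of that class. Give the remaining vertex workers to the formerly bad tasks of their types. This produces a regular allocation $\mathcal G'$.

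At most $N_0$ tasks are bad or adjacent to a bad task in $\mathcal G$. All others keep their workers and neighbors. Since $\mathcal G'$ has bounded degree, all but $O(N_0)$ tasks have the same ball of radius six in both allocations, with no bad task in it. The exceptional tasks have total degree $O(N_0)$ in both allocations.

Apply Lemma C.4(i) to the exceptional tasks and Lemma C.4(ii) to the rest. For small $u$, (9) gives

$$
I(\mathcal G)\le I(\mathcal G')-cN_0+O(uN_0)+O(nu^6)\le J(\mathcal G')+O(nu^6).\tag{10}
$$

*Step 2: from a regular allocation to a cover.* Let $N_1$ be the number of workers in $\mathcal G'$ whose two tasks have the same type. In class $e=jj'$, as many workers join two tasks of type $j$ as join two tasks of type $j'$. Group them into pairs, one of each kind, and exchange one task within each pair. The result is a cover $\mathcal G''$.

By Lemma C.3, $J$ has no linear terms. Its quadratic terms come from single workers and from cycles of length two. Each exchange increases the single-worker terms by

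$$
\tfrac12v_w^2\big(\Gamma_j(e,e)-\Gamma_{j'}(e,e)\big)^2,
$$

which is a positive constant times $u^2$. Cycles of length two have negative coefficients, and $\mathcal G''$ has none.

The terms of degree three to five change only if their support contains a reassigned worker. There are $O(N_1)$ such connected supports, with bounded coefficients. Hence, for some $c'>0$ and all small $u$,

$$
J(\mathcal G')\le J(\mathcal G'')-c'u^2N_1+O(u^3N_1)\le J(\mathcal G'').\tag{11}
$$

*Step 3: the value of a cover.* A cover is simple and has no triangle. A connected support with at most five edges is therefore a tree, contains a 4-cycle, or is a 5-cycle.

A tree with at least four edges has at least two leaf edges. In a monomial of degree at most five, one of them has exponent one, so the coefficient vanishes.

A tree with at most three edges projects injectively to $\mathcal H$, and each such subtree of $\mathcal H$ has exactly $n$ lifts. These trees and the constant term contribute $n\,p(u)$. Here $p$ is a polynomial with computable coefficients that does not depend on the cover.

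There are $O(N_4)$ monomials of degree at most five whose support contains a 4-cycle. Those of degree four are the 4-cycles themselves. Writing $c_C$ also for the weight of any lift of $C$, Lemma C.3(iv) gives

$$
J(\mathcal G'')=n\,p(u)-u^4\sum_{\text{4-cycles}}c_C+u^5\sum_{\text{5-cycles}}c_C+O(u^5N_4).\tag{12}
$$

*Step 4: conclusion.* All $c_C$ are positive. For small $u$, the two terms of (12) that involve 4-cycles therefore total at most $-\varepsilon^{15}u^5N_4$. Since $N_5\le nF$, the 5-cycle term is within $2\eta'Fn\,\varepsilon^{15}u^5$ of $\varepsilon^{15}u^5N_5$.

Relations (10)–(12) now bound $I^*$ from above in terms of $\Pi(\mathcal H)$. For the lower bound, apply (2), Lemma C.4(iii) and (12) to covers with $N_4=0$, which approach $\Pi(\mathcal H)$ because $\mathcal H$ is admissible. We obtain

$$
\left|\frac{|V|\,I^*-p(u)}{\varepsilon^{15}u^5}-\Pi(\mathcal H)\right|\le2\eta'F+O(u).
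$$

Choose a rational $x\in(0,x_0]$ so small that all preceding requirements hold and the last term is at most $\eta'$. Put $\lambda=\varepsilon^{15}u^5/|V|$, and take a rational $a$ within $\lambda\eta'$ of $p(u)/|V|$. The total error is at most $(2F+2)\eta'=\eta$. ∎

## Appendix D: Proof of Proposition 5.1

Information is measured in bits here. Let $B=\lceil16/\eta\rceil$, choose an integer $r>B$ with $(1-\delta)^r\le2^{-B}$, and put $q=2^{B-r}$.

The new class has spread one, load $r$, reputation $(1-q)/2$ and supply $h/(qB)$. Each of its $W=\lfloor hT/(qB)\rfloor$ workers is a hammer with probability $q$.

### A. Achievability

Suppose that $H^*<h-\eta$. Some allocation of the original crowd, on $T_0$ tasks, leaves conditional entropy less than $(h-\eta)T_0$. Repeat it on disjoint blocks of tasks and workers, with $T$ a multiple of $T_0$.

List the label vectors whose posterior probability, given these answers, is at least $2^{-(h-\eta)T}$. The list has at most $2^{(h-\eta)T}$ members. By the law of large numbers, it contains $\boldsymbol\tau$ with probability tending to one.

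Give each new worker an independent, uniformly random set of $r$ tasks. Say that a label vector *passes* if at least $M=\lceil(1-\eta/2)qW\rceil$ new workers agree with it on all their tasks. The requester outputs any listed vector that passes, or an arbitrary vector if there is none. The true vector passes with probability tending to one, since every hammer agrees with it.

Condition on $\boldsymbol\tau$ and the original answers, and fix a listed vector with more than $\delta T$ wrong labels. The new workers agree with it independently, each with probability at most

$$
2^{-r}+q(1-\delta)^r\le2q\,2^{-B}.
$$

Since $M\ge qW/2$, this vector passes with probability at most

$$
\Big(\frac{2eqW\,2^{-B}}{M}\Big)^M\le2^{-(B-4)M}.
$$

The exponent satisfies

$$
(B-4)M\ge(1-4/B)(1-\eta/2)hT-O(1)\ge(h-3\eta/4)T-O(1).
$$

By a union bound over the list, with probability tending to one no such vector passes. The expected fraction of errors is thus at most $\delta+o(1)$. Some fixed allocation does at least as well as this average, so $P^*\le\delta$.

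### B. Converse

The information that one worker's answers carry about $\boldsymbol\tau$ is at most the divergence of that worker's error pattern from the uniform law. This divergence is largest at full load, since taking a marginal cannot increase it.

For a new worker at full load, only the all-correct pattern is more likely than under the uniform law. The divergence is therefore at most

$$
(q+2^{-r})\log_2(1+q2^r)\le q(1+2^{-B})(B+1)\le q(B+2).
$$

Workers are independent given $\boldsymbol\tau$, so information is subadditive over them. By (2), the original crowd supplies at most $(1-H^*)T$ bits. If $H^*>h+\eta$, every allocation therefore satisfies

$$
\frac1TH(\boldsymbol\tau\mid\mathbf A)\ge H^*-h\Big(1+\frac2B\Big)\ge\frac\eta2 .
$$

Finally, let a decision rule have average error probability $P_e$. Fano's inequality for each task, and concavity of the binary entropy $H_b$, give

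$$
\frac1TH(\boldsymbol\tau\mid\mathbf A)\le H_b(P_e)\le2\sqrt{P_e}.\tag{13}
$$

Hence $P^*\ge\eta^2/16$. ∎
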